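# Euler Acceleration of Rules of Thumb in Smooth Concave Stochastic Dynamic Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smith (1991) estimates the best member of a parametric class of decision rules from $n$ simulated paths. The welfare lost to simulation can be of order $1/n$ even when the class contains the optimal rule. This paper corrects the simulated objective with shadow prices. It treats bounded concave problems that satisfy a curvature bound and an Euler equation, and rule classes that satisfy Lipschitz and quadratic growth conditions. For $n$ above a fixed threshold, the expected simulation loss is $O((\ell_0+\sigma^2)/n)$, plus a term that decays geometrically as the correction is repeated. Here $\ell_0$ is the welfare loss of the best rule in the class, and $\sigma^2$ is the variance of a one-period integration rule. Under differentiability, the estimator is asymptotically normal with covariance of at most the same order. If marginal returns have $s$ bounded derivatives in a $d$-dimensional uniform innovation and $\ell_0\le\delta\le1$, then $N$ evaluations give simulation loss $O\big(N^{-1}(\delta^{2s/(2s+d)}+N^{-2s/d})\big)$ in any state dimension. No algorithm has a better worst-case order.

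Keywords: rule of thumb, Monte Carlo simulation, Euler equation, variance reduction, minimax rate

JEL Classification Numbers: C61, C63

## 1. INTRODUCTION

This paper shows how to make the simulation error of the rule-of-thumb method shrink together with its approximation error, for a class of smooth concave dynamic programs. The method, developed by Smith (1991), selects a decision rule from a parametric class by maximizing the average return on $n$ simulated paths. His main result (his Proposition 1) is that, at a fixed horizon, the estimated parameters are consistent and asymptotically normal at rate $n^{1/2}$.

Welfare is lost in two ways. The best rule in the class falls short of the true optimum by an *approximation loss* $\ell_0$. The estimated rule falls short of the best rule by a *simulation loss*. In Smith's theory the second loss is of order $1/n$, with a constant that need not vanish with $\ell_0$. Realizing the accuracy of a good class can therefore require on the order of $1/\ell_0$ paths.

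The remedy proposed here, called *Euler acceleration*, uses a pilot rule to price the endogenous state. In each period the agent is charged for the state inherited and credited for the state passed on. These transfers leave the ranking of rules by expected return unchanged. They cancel the part of the simulation noise that would persist at the true optimum.

More precisely, suppose that returns are bounded, concave and of bounded curvature, and that the optimal plan satisfies the Euler equation. Suppose also that simulated paths are Lipschitz in the parameters, and that welfare falls quadratically away from the best rule. Then Smith's covariance matrix can be replaced by one of order at most $\ell_0+\sigma^2$, where $\sigma^2$ measures the error in one-period conditional expectations. The corresponding welfare bound holds in finite samples and at an infinite horizon, and it does not require a differentiable rule. When the shock is a finite Markov chain, $\sigma=0$, and a total loss within any fixed percentage of $\ell_0$ takes only $O(\log(1/\ell_0))$ paths.

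For smooth continuous shocks, the paper determines the minimax simulation loss, up to constants, as a function of the budget and of a bound on $\ell_0$. It also shows that no choice of paths and nonnegative weights, made in advance, allows the uncorrected objective to attain this rate when $\ell_0=0$. This covers antithetic sampling and the quasi-Monte Carlo designs studied by Homem-de-Mello (2008).[1]

The closest work in economics is that of Judd, Maliar, and Maliar (2011). They show numerically that one-period quadrature greatly improves simulation methods that fit Euler equations. Santos (2000) relates Euler residuals to solution accuracy. The principle that variance can vanish at an exact solution appears in Assaraf and Caffarel (1999), and Kim, Ma, and Gardner (2024) bound a gradient variance by a misspecification error in variational inference.[2] To my knowledge, the relative welfare bound for the best rule of thumb, the minimax rate, and the separation from path designs are new.

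The gain has limits. The curvature, Euler and uniform Lipschitz conditions are not needed for Smith's theorem. For a fixed class with $\ell_0>0$, the guaranteed rate remains $n^{1/2}$, and the new covariance need not be smaller than Smith's if the class is poor. As in his paper, sample objectives are assumed to be maximized exactly.

Section 2 sets out the method. Section 3 gives the finite-sample bound and the limiting distribution, and Section 4 gives the optimal rate. Section 5 works through an example, and Section 6 concludes. The Appendix contains the proofs.

## 2. THE SOLUTION METHOD

### 2.1 The Problem

Given $x_0$, $z_0$ and $\beta\in(0,1)$, the agent solves

$$
W^*=\max\; E\sum_{t=0}^\infty \beta^t r(x_t,x_{t+1},z_t)\quad\text{subject to}\quad x_{t+1}\in\Gamma(x_t,z_t)\subset X. \tag{1}
$$

The set $X\subset\mathbb R^p$ is compact, and $\{z_t\}$ is a time-homogeneous Markov process on a compact Euclidean set $Z$. No transition density is required. A plan makes $x_{t+1}$ a measurable function of $z_0,\dots,z_t$, and $E_t$ denotes expectation given these variables.

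Write $v_t=(x_t,x_{t+1})$. For each $z$, the feasible pairs $v$ form a convex set on which $r(\cdot,z)$ is differentiable, with gradient $\nabla r=(r_1,r_2)$. Both $r$ and $\nabla r$ are bounded and measurable. The Euclidean norm is $|\cdot|$.

A rule of thumb is a measurable, feasible rule $x_{t+1}=h(x_t,z_t;\Psi)$, with $\Psi$ in a compact set $C\subset\mathbb R^k$. It generates a path $v_t(\Psi)$ and an expected return $W(\Psi)$. Let $\Psi_0$ maximize $W$, and put

$$
\ell(\Psi)=W^*-W(\Psi),\qquad \ell_0=\ell(\Psi_0),\qquad \Delta(\Psi)=\ell(\Psi)-\ell_0 .
$$

The simulation loss of an estimate $\hat\Psi$ is $\Delta(\hat\Psi)$.

### 2.2 The Approach

Let $\lambda_t(\Psi)=r_1(v_t(\Psi),z_t)$ be the shadow price of the inherited state. Suppose for the moment that the rule is differentiable in $\Psi$, and that at $\Psi_0$ it satisfies the Euler equation $r_2(v_t,z_t)+\beta E_t\lambda_{t+1}=0$. The gradient of the realized return at $\Psi_0$ is then

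$$
\sum_{t=1}^\infty\beta^t\Big(\frac{\partial x_t}{\partial\Psi'}\Big)'\big(\lambda_t-E_{t-1}\lambda_t\big). \tag{2}
$$

Thus the noise in Smith's estimator comes from one-period errors in forecasting prices. Removing it requires only integrals over next period's shock.

**Definition 1** A *one-step rule* assigns to each $z$ finitely many random nodes $z^j\in Z$ and weights $a_j$, with $\sum_j|a_j|$ bounded by a constant, such that $E\sum_j a_jf(z^j)=E[f(z_{t+1})\mid z_t=z]$ for every bounded measurable $f$.

Apply the one-step rule at $z_t$, with fresh randomization at each date, to obtain the price forecast

$$
\bar\lambda_t(\Psi)=\sum_j a_j\,r_1\big(x_{t+1}(\Psi),\,h(x_{t+1}(\Psi),z^j;\Psi),\,z^j\big).
$$

Its accuracy is measured by

$$
\sigma^2=\sup_{\Psi\in C}\sum_{t=0}^\infty\beta^tE\big|\bar\lambda_t(\Psi)-E_t\lambda_{t+1}(\Psi)\big|^2 .
$$

If $Z$ is finite, summing over all successors gives $\sigma=0$.

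### 2.3 The Algorithm

Fix $b\in(\beta,1)$. Let $\tau$ be an independent random horizon with $\Pr(\tau\ge t)=(\beta/b)^t$, and set $w_t=b^t1\{t\le\tau\}$, so that $Ew_t=\beta^t$. A *scenario* consists of $\tau$, a shock path, and the one-step nodes and weights along it. Only $b/(b-\beta)$ periods need to be simulated on average.

Given a pilot $\tilde\Psi\in C$, define $\pi_t(\tilde\Psi)=(-\lambda_t(\tilde\Psi),\,\beta\bar\lambda_t(\tilde\Psi))$ and

$$
G(\Psi;\tilde\Psi)=\sum_{t=0}^\infty w_t\big[r(v_t(\Psi),z_t)+\pi_t(\tilde\Psi)'v_t(\Psi)\big].
$$

Since $x_{t+1}(\Psi)$ is known at date $t$, the expected transfers telescope:

$$
E\,G(\Psi;\tilde\Psi)=W(\Psi)-\lambda_0(\tilde\Psi)'x_0 . \tag{3}
$$

The last term does not depend on $\Psi$.

A *round* draws $n$ fresh independent scenarios, with sample mean denoted by $P_n$, and computes a measurable maximizer

$$
\hat\Psi\in\operatorname*{argmax}_{\Psi\in C}\Big\{P_nG(\Psi;\tilde\Psi)-\frac{\gamma}{n}|\Psi-\tilde\Psi|^2\Big\}. \tag{4}
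$$

Here $\gamma$ is the constant in Assumption 4 below. The small penalty limits the damage done by an unrepresentative sample. Prices are computed once per round and stay fixed during the maximization.

The algorithm starts from any $\Psi^{(0)}\in C$. Round $j$ uses $\Psi^{(j-1)}$ as its pilot and returns $\Psi^{(j)}$.

## 3. FINITE-SAMPLE AND ASYMPTOTIC RESULTS

This section bounds the simulation loss of $\Psi^{(J)}$ and derives its limiting distribution. For pairs $v,v^\circ$ feasible at $z$, let

$$
D_z(v,v^\circ)=r(v^\circ,z)+\nabla r(v^\circ,z)'(v-v^\circ)-r(v,z).
$$

**Assumption 1** There is $L>0$ such that $|\nabla r(v,z)-\nabla r(v^\circ,z)|^2\le 2L\,D_z(v,v^\circ)$ for all $z$ and all feasible $v,v^\circ$.

**Assumption 2** Some feasible plan $v^*$ satisfies $r_2(v_t^*,z_t)+\beta E_t\,r_1(v^*_{t+1},z_{t+1})=0$ for all $t$.

**Assumption 3** For every shock sequence in $Z$ and all $\Psi_1,\Psi_2\in C$,

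$$
\sum_t b^t|v_t(\Psi_1)-v_t(\Psi_2)|^2\le K^2|\Psi_1-\Psi_2|^2.
$$

**Assumption 4** There are $\gamma>0$ and $\theta\ge0$ such that $\Delta(\Psi)\ge\gamma|\Psi-\Psi_0|^2-\theta$ on $C$.

Assumption 1 holds if $r(\cdot,z)$ extends to a concave function on $\mathbb R^{2p}$ with an $L$-Lipschitz gradient (Nesterov (2004), Theorem 2.1.5). It also holds, with $L=L_1^2/\eta$, if the Hessian lies between $-L_1I$ and $-\eta I$ on the feasible set, where $\eta>0$. Assumption 2 is the usual condition for an interior optimum. The algorithm does not use $v^*$.

Assumption 3 holds for a suitable $b$ if $h$ is uniformly Lipschitz in $(x,\Psi)$, with constant less than $\beta^{-1/2}$ in $x$. It makes $W$ continuous, so $\Psi_0$ exists.

Assumption 4 holds with $\theta=0$ under Smith's identification conditions: a unique interior maximizer near which $W$ is twice continuously differentiable, with an invertible Hessian. Allowing $\theta>0$ covers some problems without these properties.[3]

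Let $H=\max\{1,LK^2/\gamma\}$.

**Proposition 1** There are absolute constants $c_1,c_2$ with the following property. Put $\kappa=c_1kH$ and $n_0=c_2H^2(k+\log 2H)$. Under Assumptions 1-4, for all $n\ge n_0$ and $J\ge1$, we have $\kappa/n\le1/2$ and

$$
E\,\Delta(\Psi^{(J)})\le\frac{2\kappa}{n}\Big(\ell_0+\frac{\sigma^2}{L}\Big)+2c_1\theta+\Big(\frac{\kappa}{n}\Big)^J\Delta(\Psi^{(0)}). \tag{5}
$$

Proof: In the Appendix.

When $\sigma=\theta=0$, Proposition 1 says that the expected total loss is at most $(1+2\kappa/n)\ell_0$, plus a remainder that is at least halved in each round. Given $\nu\in(0,1]$ and $\ell_0>0$, a total loss of $(1+\nu)\ell_0$ is reached with $n\ge\max\{n_0,4\kappa/\nu\}$ and $J\ge\log_2(2\Delta(\Psi^{(0)})/(\nu\ell_0))$. If $\ell_0=0$, the expected loss falls geometrically in the total number of paths. The dimensions of $x$ and $z$ enter only through the constants in the assumptions.

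The limiting distribution needs one more condition.

**Assumption 5** The point $\Psi_0$ is interior to $C$, and $W$ has a second-order Taylor expansion there with Hessian $A$. Almost surely, every $x_t(\cdot)$ is differentiable at $\Psi_0$.

**Proposition 2** Suppose Assumptions 1-5 hold with $\theta=0$. Fix the one-step rule and $J\ge2$. As $n\to\infty$,

$$
n^{1/2}(\Psi^{(J)}-\Psi_0)\to N(0,\,A^{-1}BA^{-1}), \tag{6}
$$

where $B=E\,SS'$ and, with all terms evaluated at $\Psi_0$,

$$
S=\sum_t w_t\Big(\frac{\partial x_{t+1}}{\partial\Psi'}\Big)'\big(r_2(v_t,z_t)+\beta\bar\lambda_t\big).
$$

Moreover,

$$
A^{-1}BA^{-1}\preceq\frac{K^2}{4\gamma^2}\,(12L\ell_0+\sigma^2)\,I. \tag{7}
$$

Proof: In the Appendix.

The limit has the same sandwich form as Smith's. The score, however, is now a weighted sum of Euler residuals, and these are small when the rule is good. Standard errors can be obtained by repeating the procedure independently.

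## 4. OPTIMAL ACCELERATION

With continuous shocks, a small $\sigma$ is costly. This section charges for the one-step nodes and finds the best attainable rate. Let $s$ and $d$ be positive integers.

**Assumption 6** The shock follows $z_{t+1}=\varphi(z_t,u_{t+1})$, where the $u_t$ are i.i.d. uniform on $[0,1]^d$. For all $x,z,\Psi$, the map

$$
u\mapsto r_1\big(x,h(x,\varphi(z,u);\Psi),\varphi(z,u)\big)
$$

is $s$ times continuously differentiable, and its partial derivatives of order $s$ have norm at most $M$. In addition, $|r|\le M$.

Only smoothness in the newest innovation is required.

Fix $\beta,b,k,d,s,L,K,\gamma,M$. The symbols $\Lambda,\Lambda_1,\Lambda_2$ denote positive constants depending only on these numbers. Let $\mathcal P(\delta)$ consist of all problems, together with their rule classes, that satisfy Assumptions 1-4 and 6 with $\theta=0$ and $\ell_0\le\delta$. The dimensions of $x$ and $z$ are unrestricted.

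An *evaluation* at $z$ gives access to the whole function $r(\cdot,\cdot,z)$. The *cost* of an algorithm is its expected number of evaluations, so that dates along paths and one-step nodes all count.

For an integer $q\ge1$, divide $[0,1]^d$ into $q^d$ equal cubes. On each cube, let $I_qf$ interpolate $f$ on a fixed, rescaled grid of $s^d$ points by a polynomial of degree less than $s$ in each variable. Following Bakhvalov (1959), estimate $\int f$ by

$$
\int I_qf+q^{-d}\sum_{j=1}^{q^d}(f-I_qf)(U_j), \tag{8}
$$

where the $U_j$ are independent and uniform. Composed with $\varphi(z,\cdot)$, this is a one-step rule with at most $(s^d+1)q^d$ nodes.

**Proposition 3** Let $\delta\in[0,1]$ and $N\ge\Lambda$. There is a schedule of rounds (4), using the rules (8), that has cost at most $N$ and whose output satisfies

$$
E\,\Delta(\hat\Psi)\le\frac{\Lambda}{N}\Big(\delta^{2s/(2s+d)}+N^{-2s/d}\Big) \tag{9}
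$$

for every problem in $\mathcal P(\delta)$.

Proof: In the Appendix.

The number $\delta$ is used only to divide the budget between paths and nodes.

For the next two results, suppose that $L\ge1$, $M\ge1$, $K^2\ge2/(1-b)$ and $\gamma\le1/(2(1-\beta))$. These normalizations admit the example of Section 5.

**Proposition 4** Let $\delta\in[0,1]$ and $N\ge1$. Consider any algorithm, possibly randomized and adaptive, that knows everything about the problem except $r$ and has cost at most $N$ on $\mathcal P(\delta)$. For some problem in $\mathcal P(\delta)$,

$$
E\,\Delta(\hat\Psi)\ge\frac{1}{\Lambda N}\Big(\delta^{2s/(2s+d)}+N^{-2s/d}\Big). \tag{10}
$$

Proof: In the Appendix.

Thus (9) is the minimax rate over $\mathcal P(\delta)$, with no logarithmic gap. Further structure, such as smoothness in a low-dimensional state, may of course permit faster methods.

A *path design* consists of $n$ random innovation sequences and random nonnegative weights that sum to one. Their joint law is arbitrary, except that it may not depend on $r$. The associated estimator maximizes the weighted average of the uncorrected returns $\sum_t\beta^tr(v_t(\Psi),z_t)$. Independent, antithetic, Latin hypercube and randomized quasi-Monte Carlo sampling all have this form.

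**Proposition 5** For each $n$ there is a shock process such that, for every path design with $n$ paths, some problem in $\mathcal P(0)$ with that shock process gives

$$
E\,\Delta(\hat\Psi)\ge\frac1{\Lambda n}\exp\big(-\Lambda\sqrt{\log 2n}\,\big). \tag{11}
$$

Proof: In the Appendix.

On $\mathcal P(0)$, path designs therefore cannot improve on $n^{-1-o(1)}$ in the worst case, whatever the fixed value of $s$. Euler acceleration attains $N^{-1-2s/d}$. The difficult problems carry about $\sqrt{\log n}$ lags of the innovation, so (11) is consistent with faster quasi-Monte Carlo rates at a fixed horizon.

## 5. AN EXAMPLE

Let $X$, $\Gamma$ and $C$ all equal the closed unit ball of $\mathbb R^k$, and let $e$ be the first coordinate vector. Take $x_0=0$, the constant rules $h(x,z;\Psi)=\Psi$, and

$$
r(x_t,x_{t+1},z_t)=a(z_t)\,e'x_t-\tfrac12|x_{t+1}|^2, \tag{12}
$$

where $a$ is continuous and $|a|\le1/2$. Investment has a quadratic cost and a random payoff one period later.

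The Euler equation gives $x^*_{t+1}=\beta E_ta(z_{t+1})\,e$. Completing the square,

$$
\ell(\Psi)=\tfrac12\sum_{t\ge0}\beta^tE|\Psi-x^*_{t+1}|^2,\qquad
\Psi_0=(1-\beta)\sum_{t\ge1}\beta^tEa(z_t)\,e,\qquad
\Delta(\Psi)=\frac{|\Psi-\Psi_0|^2}{2(1-\beta)} . \tag{13}
$$

Assumptions 1-4 hold with $L=1$, $K^2=2/(1-b)$, $\gamma=1/(2(1-\beta))$ and $\theta=0$. Also $|r|\le1$.

Suppose the shocks are i.i.d., so that $\ell_0=0$. At an infinite horizon, Smith's estimator replaces each $Ea(z_t)$ in (13) by a sample mean. Its expected loss is

$$
\frac{\beta^2\operatorname{var}a(z_1)}{2(1+\beta)\,n}.
$$

With an exact one-step rule, by contrast, $G(\Psi;\tilde\Psi)=(\Psi_0'\Psi-|\Psi|^2/2)\sum_tw_t$. Every scenario is then maximized at $\Psi_0$.

Smith's own growth model is a special case in another respect. With logarithmic utility, full depreciation and capital share $\alpha$, the optimal price is $\lambda_{t+1}=\alpha/((1-\alpha\beta)x_{t+1})$. This is known at date $t$, so the forecast errors in (2) vanish without any correction. That model has unbounded shocks and lies outside the present assumptions, but the observation may help explain the accuracy he reports.

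## 6. CONCLUSION

Under the curvature, Euler, Lipschitz and growth conditions of Section 3, the simulation loss of a rule of thumb can be bounded in proportion to its approximation loss and the error of a one-period integral. With smooth innovations, the resulting rate is minimax optimal.

Several questions remain. Binding constraints and discrete choices are not covered, since the Euler residual need not vanish at their optima. The dependence of (5) on $k$ and $H$ has not been shown to be sharp. The cost of hillclimbing has not been counted, and the method has yet to be tested numerically.

## FOOTNOTES

1. Davis, Drusvyatskiy, and Jiang (2024) show that the sandwich covariance of sample average optimization is locally minimax when the data are i.i.d. draws from an unknown law. There is no conflict with Proposition 2, because a simulator knows the law and can branch. Chen, Isik, and Milz (2026) give root-$n$ limit theorems for simulated optimal values at an infinite horizon. Wang, Blanchet, and Glynn (2026) obtain minimax regret rates for policies learned from data. He, Filipović, and Gonon (2026) bound the loss of simulation-trained policies by a sum of separate approximation and statistical errors.

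2. Several ingredients are borrowed. The transfers are a martingale control variate (Henderson and Glynn (2002)) of the same form as the gradient penalties that Brown and Smith (2014) use for dual bounds. Gobet and Maire (2005) obtain geometric convergence by updating a control variate. Random horizons for discounted sums are studied by Fox and Glynn (1989). In the proofs, the offset symmetrization follows Liang, Rakhlin, and Sridharan (2015), the random bumps follow Bakhvalov (1959), and the Fejér kernel argument is of the kind found in Montgomery (1994).

3. Suppose $D_z(v,v^\circ)\ge\eta|v-v^\circ|^2/2$ and $\sum_t\beta^tE|v_t(\Psi)-v_t(\Psi_0)|^2\ge K_0^2|\Psi-\Psi_0|^2$, with $\eta,K_0>0$. Equation (A2) and the triangle inequality give $K_0^2|\Psi-\Psi_0|^2\le(4/\eta)(\Delta(\Psi)+2\ell_0)$. Since $\Delta\ge0$, Assumption 4 holds for every $\nu\in(0,1]$ with $\gamma=\nu\eta K_0^2/4$ and $\theta=2\nu\ell_0$. The term $2c_1\theta$ in (5) is then an arbitrarily small multiple of $\ell_0$, even if the maximizer is not unique.

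## APPENDIX

The letter $c$ denotes an absolute constant that may change from line to line. For a process $y$, write $\|y\|^2=\sum_t\beta^tE|y_t|^2$. The symbol $P$ denotes expectation over one scenario, with the parameters and the pilot held fixed.

Adding Assumption 1 to the same inequality with $v$ and $v^\circ$ exchanged gives

$$
|\nabla r(v,z)-\nabla r(v^\circ,z)|^2\le L\big[D_z(v,v^\circ)+D_z(v^\circ,v)\big]=L\big(\nabla r(v^\circ,z)-\nabla r(v,z)\big)'(v-v^\circ).
$$

Consequently,

$$
|\nabla r(v,z)-\nabla r(v^\circ,z)|\le L|v-v^\circ|,\qquad 0\le D_z(v,v^\circ)\le L|v-v^\circ|^2. \tag{A1}
$$

**Lemma 1** Under Assumptions 1 and 2, the plan $v^*$ is optimal and

$$
\ell(\Psi)=\sum_t\beta^tE\,D_{z_t}(v_t(\Psi),v_t^*). \tag{A2}
$$

For any fixed pilot, the process $y_t=\nabla r(v_t(\Psi_0),z_t)+\pi_t(\tilde\Psi)$ satisfies

$$
\|y\|^2\le12L\,\ell(\tilde\Psi)+\sigma^2. \tag{A3}
$$

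*Proof.* For any feasible plan $v$, shifting the time index and using $x_0=x_0^*$ gives

$$
\sum_t\beta^tE\,\nabla r(v^*_t,z_t)'(v_t-v^*_t)=\sum_t\beta^tE\big[r_2(v^*_t,z_t)+\beta E_tr_1(v^*_{t+1},z_{t+1})\big]'(x_{t+1}-x^*_{t+1})=0 .
$$

The return of $v^*$ therefore exceeds that of $v$ by $\sum_t\beta^tE D_{z_t}(v_t,v_t^*)\ge0$. This proves optimality and (A2).

Let $\xi_t(\Psi)=(\xi_t^1,\xi_t^2)=\nabla r(v_t(\Psi),z_t)-\nabla r(v_t^*,z_t)$. Assumption 1 and (A2) give $\|\xi(\Psi)\|^2\le2L\ell(\Psi)$. By Assumption 2,

$$
y_t=\xi_t(\Psi_0)+\big(-\xi^1_t(\tilde\Psi),\ \beta E_t\xi^1_{t+1}(\tilde\Psi)\big)+\big(0,\ \beta[\bar\lambda_t(\tilde\Psi)-E_t\lambda_{t+1}(\tilde\Psi)]\big).
$$

By Jensen's inequality, the second process has squared norm at most $(1+\beta)\|\xi(\tilde\Psi)\|^2\le4L\ell(\tilde\Psi)$. The third has conditional mean zero, so it is orthogonal to the first two. Hence

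$$
\|y\|^2\le\Big(\sqrt{2L\ell_0}+\sqrt{4L\ell(\tilde\Psi)}\Big)^2+\sigma^2 .
$$

Since $\ell_0\le\ell(\tilde\Psi)$, (A3) follows. ∎

Two standard inequalities will be used. Let $C_\rho=\{\Psi\in C:|\Psi-\Psi_0|\le\rho\}$.

First, let $f_1,\dots,f_n$ vanish at $\Psi_0$ and have Lipschitz constants $M_i$ on $C_\rho$. For independent symmetric signs $\varepsilon_i$,

$$
\Big(E\sup_{C_\rho}\Big|n^{-1}\sum_i\varepsilon_if_i\Big|^4\Big)^{1/4}\le c\rho\,\frac{\sqrt k}{n}\Big(\sum_iM_i^2\Big)^{1/2}. \tag{A4}
$$

This is the sub-Gaussian chaining bound, since a $t\rho$-separated subset of $C_\rho$ has at most $(1+2/t)^k$ points. If the pairs $(f_i,M_i)$ are i.i.d., symmetrization then gives

$$
E\sup_{C_\rho}|(P_n-P)f|\le c\rho\,(k\,EM_1^2/n)^{1/2}. \tag{A5}
$$

See van der Vaart and Wellner (1996), Corollary 2.2.5 and Lemmas 2.2.7 and 2.3.1.

Second, suppose a function of at most $n$ independent variables changes by at most $m$ when one variable is changed. It then exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/(nm^2))$ (McDiarmid (1989)).

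**Lemma 2** Under Assumptions 1-4, for suitable absolute $c_1,c_2$, any fixed pilot and $n\ge n_0$, the solution of (4) satisfies

$$
E\,\Delta(\hat\Psi)\le\frac\kappa n\Big(\ell(\tilde\Psi)+\frac{\sigma^2}{L}\Big)+c_1\theta .
$$

*Proof.* **Step 1: decomposition.** Write $G(\Psi;\tilde\Psi)-G(\Psi_0;\tilde\Psi)=G_1(\Psi)-G_2(\Psi)$, where

$$
G_1(\Psi)=\sum_tw_t\,y_t'\big(v_t(\Psi)-v_t(\Psi_0)\big),\qquad G_2(\Psi)=\sum_tw_tD_{z_t}\big(v_t(\Psi),v_t(\Psi_0)\big).
$$

By (3), $P(G_1-G_2)=-\Delta$. Put $Y=(\sum_tw_t|y_t|^2)^{1/2}$, so that $EY^2=\|y\|^2$. Since $w_t\le b^t$, Assumption 3 and the Cauchy-Schwarz inequality make $G_1$ Lipschitz with constant $KY$.

By (A1), $0\le G_2\le H\gamma\rho^2$ on $C_\rho$. Together with (A1), the identity

$$
D_z(v,v^\circ)-D_z(\bar v,v^\circ)=D_z(v,\bar v)+\big(\nabla r(v^\circ,z)-\nabla r(\bar v,z)\big)'(v-\bar v)
$$

shows that $G_2$ is Lipschitz on $C_\rho$ with constant $3H\gamma\rho$.

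Let $\hat\rho=|\hat\Psi-\Psi_0|$ and $\tilde\rho=|\tilde\Psi-\Psi_0|$. Comparing $\hat\Psi$ with $\Psi_0$ in (4) gives

$$
0\le P_n(G_1-G_2)(\hat\Psi)-\frac\gamma n\hat\rho^2+\frac{2\gamma}n\hat\rho\tilde\rho . \tag{A6}
$$

Because $G_2\ge0$ and $P_nG_1(\hat\Psi)\le K\hat\rho\max_iY_i$, it follows that

$$
2\hat\rho\le\max_i\bar\rho_i,\qquad\text{where }\ \bar\rho_i=2nKY_i/\gamma+4\tilde\rho . \tag{A7}
$$

**Step 2: the linear part.** Define

$$
U=\sup_{\Psi\in C}\big[(P_n-P)G_1(\Psi)-\gamma|\Psi-\Psi_0|^2/4\big].
$$

Introduce an independent copy of the sample, marked by a dagger. Jensen's inequality and symmetry give

$$
EU\le E\sup_{\Psi\in C}\Big[n^{-1}\sum_i\varepsilon_i(G_{1i}-G_{1i}^\dagger)(\Psi)-\gamma|\Psi-\Psi_0|^2/4\Big].
$$

Condition on both samples. Set $m^2=kK^2n^{-2}\sum_i(Y_i+Y_i^\dagger)^2$. If $m=0$, the supremum is zero. Otherwise let $\rho_j=2^jm/\gamma$, and let $Z_j$ be the supremum over $C_{\rho_j}$ of the absolute value of the signed average. The displayed supremum is at most

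$$
Z_0+\sum_{j\ge1}\big(Z_j-\gamma\rho_j^2/16\big)_+ .
$$

By (A4), $EZ_j^4\le c\,m^4\rho_j^4$. Since $(Z-t)_+\le Z^4/t^3$ for $Z\ge0$ and $t>0$, the conditional expectation is at most $c(m^2/\gamma)\sum_{j\ge0}4^{-j}$. Therefore

$$
EU\le c\,kK^2\|y\|^2/(\gamma n). \tag{A8}
$$

**Step 3: the remainder.** Let $\rho$ range over $\{2^j:j\in\mathbb Z\}$, and put $T_\rho=\sup_{C_\rho}(P-P_n)G_2$. By (A5), $ET_\rho\le c(k/n)^{1/2}H\gamma\rho^2$. Changing one scenario changes $T_\rho$ by at most $H\gamma\rho^2/n$. For $c_2$ large, both quantities are at most $\gamma\rho^2/64$.

The mean of $T_\rho$ given scenario $i$ is thus at most $\gamma\rho^2/32$. McDiarmid's inequality, applied to the other scenarios, yields

$$
\Pr\big(T_\rho>\gamma\rho^2/16\mid\text{scenario }i\big)\le \exp\big(-n/(512H^2)\big). \tag{A9}
$$

If $\hat\rho>0$, consider the scale with $\rho/2<\hat\rho\le\rho$. Either $T_\rho\le\gamma\rho^2/16\le\gamma\hat\rho^2/4$, or the event in (A9) occurs and $T_\rho\le H\gamma\rho^2$. Using (A7), in all cases

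$$
(P-P_n)G_2(\hat\Psi)\le\frac{\gamma\hat\rho^2}4+V,\qquad V=H\gamma\sum_{i=1}^n\sum_{\rho<\bar\rho_i}\rho^2\,1\{T_\rho>\gamma\rho^2/16\}.
$$

Now $\bar\rho_i$ depends only on scenario $i$, and $\sum_{\rho<\bar\rho_i}\rho^2\le4\bar\rho_i^2/3$. By (A9),

$$
EV\le cHn\exp\big(-n/(512H^2)\big)\Big(\frac{n^2K^2\|y\|^2}{\gamma}+\gamma\tilde\rho^2\Big)\le\frac cn\Big(\frac{K^2\|y\|^2}{\gamma}+\gamma\tilde\rho^2\Big). \tag{A10}
$$

The last step uses $Hn^4\exp(-n/(512H^2))\le1$, which holds for $n\ge c_2H^2\log2H$ when $c_2$ is large.

**Step 4: conclusion.** From (A6) and $2\gamma\hat\rho\tilde\rho/n\le\gamma\hat\rho^2/4+4\gamma\tilde\rho^2/n^2$,

$$
\Delta(\hat\Psi)\le U+V+\tfrac34\gamma\hat\rho^2+4\gamma\tilde\rho^2/n^2 .
$$

Assumption 4 gives $\gamma\hat\rho^2\le\Delta(\hat\Psi)+\theta$, so

$$
\Delta(\hat\Psi)\le3\theta+4U+4V+16\gamma\tilde\rho^2/n^2.
$$

It also gives $\gamma\tilde\rho^2\le\ell(\tilde\Psi)+\theta$. By (A3), $K^2\|y\|^2/\gamma\le12H(\ell(\tilde\Psi)+\sigma^2/L)$. Taking expectations and inserting (A8) and (A10) proves the lemma. ∎

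### Proof of Proposition 1

Enlarge $c_2$ so that $c_2\ge2c_1$. Then $\kappa/n\le1/2$. Each round is independent of its pilot, so Lemma 2 shows that $\bar\Delta_j=E\Delta(\Psi^{(j)})$ satisfies

$$
\bar\Delta_j\le\frac\kappa n\big(\ell_0+\sigma^2/L+\bar\Delta_{j-1}\big)+c_1\theta .
$$

Iterating gives (5). ∎

### Proof of Proposition 2

By Proposition 1 and Assumption 4, both $\tilde\Psi=\Psi^{(J-1)}$ and $\Psi^{(J)}$ are within $O_p(n^{-1/2})$ of $\Psi_0$. Assumptions 4 and 5 give $\nabla W(\Psi_0)=0$ and $-A\preceq\!\!\!\!\!\!\phantom{\preceq}$ positive definite; more exactly, $-A\succeq2\gamma I$.

Consider first the pilot $\Psi_0$. By Step 1 of Lemma 2, $G(\cdot;\Psi_0)$ has a square-integrable Lipschitz constant on $C$. It is almost surely differentiable at $\Psi_0$. Its gradient there is $S$, because the first block of $y_t$ is zero for this pilot. Dominated convergence and (3) give $ES=0$.

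For a function with these two properties, Lemma 19.31 of van der Vaart (1998) states that

$$
n(P_n-P)\big[G(\Psi_0+n^{-1/2}\zeta_n;\Psi_0)-G(\Psi_0;\Psi_0)\big]=\zeta_n'S_n+o_p(1)
$$

for every random sequence $\zeta_n=O_p(1)$, where $S_n=n^{1/2}(P_n-P)S$.

Next consider the actual pilot. Assumption 3 and (A1) give $|\lambda_t(\tilde\Psi)-\lambda_t(\Psi_0)|\le LKb^{-t/2}\tilde\rho$ on every shock sequence. This includes sequences that pass through a one-step node. The absolute weights have bounded sum, so $|\pi_t(\tilde\Psi)-\pi_t(\Psi_0)|$ is at most a constant times $b^{-t/2}\tilde\rho$.

Since $\beta<b$, the function $G(\cdot;\tilde\Psi)-G(\cdot;\Psi_0)$ has a Lipschitz constant whose mean square, given the pilot, is $O(\tilde\rho^2)$. By (3), its conditional mean is constant in $\Psi$. By (A5), $n$ times the sample mean of its increment from $\Psi_0$ is $o_p(1)$, uniformly on balls of radius $O(n^{-1/2})$. On such balls, $n$ times the increment of the penalty is $O(n^{-1/2})$.

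Thus $n$ times the increment of the objective (4), from $\Psi_0$ to $\Psi_0+n^{-1/2}\zeta_n$, equals

$$
\zeta_n'S_n+\tfrac12\zeta_n'A\zeta_n+o_p(1).
$$

Compare the maximizer $\hat\zeta_n=n^{1/2}(\Psi^{(J)}-\Psi_0)$ with $\zeta_n^*=-A^{-1}S_n$, which is feasible with probability tending to one. The comparison gives $\gamma|\hat\zeta_n-\zeta_n^*|^2\le o_p(1)$. The central limit theorem for $S_n$ now yields (6).

Finally, $S$ is the gradient of $G_1$ at $\Psi_0$ when the pilot is $\Psi_0$, so $|S|\le KY$. By (A3), $E|S|^2\le K^2(12L\ell_0+\sigma^2)$. Together with $-A\succeq2\gamma I$, this proves (7). ∎

### Proof of Proposition 3

Put $m=2s+d$. Interpolation reproduces Taylor polynomials of degree less than $s$, and its norm in the supremum metric depends only on $s$ and $d$. For the integrands in Assumption 6, it follows that $\sup|f-I_qf|\le\Lambda q^{-s}$. The constant is independent of $p$, as one sees by applying the scalar bound along each unit vector. Hence rule (8) has $\sigma^2/L\le\Lambda_1q^{-m}$. Enlarge $\Lambda_1$ so that $\Delta\le2M/(1-\beta)\le\Lambda_1$.

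Let $n_1=\lceil\max\{n_0,2^{m+1}\kappa\}\rceil$. Run preliminary rounds $j=0,\dots,J$, each with $n_1$ scenarios, using rule (8) at resolution $2^j$ in round $j$. By Lemma 2, their expected simulation losses satisfy

$$
\bar\Delta_j\le2^{-m-1}\big(\ell_0+\Lambda_12^{-jm}+\bar\Delta_{j-1}\big),\qquad\bar\Delta_{-1}\le\Lambda_1 .
$$

Induction gives $\bar\Delta_j\le\ell_0+\Lambda_12^{-jm}$.

Finish with one round that uses $q=2^J$ and $n\ge n_1$ scenarios. Then

$$
E\Delta(\hat\Psi)\le\frac{2\kappa}{n}\big(\ell_0+\Lambda_1q^{-m}\big).
$$

The bounds on the preliminary costs form a geometric series, so the total cost is at most $\Lambda_2nq^d$.

For $N\ge\Lambda_2n_1$, let $q\ge1$ be the largest power of two such that $q^d\le N/(\Lambda_2n_1)$ and $\delta q^m\le1$. Take $n=\lfloor N/(\Lambda_2q^d)\rfloor$. The cost is at most $N$. Since $\ell_0\le q^{-m}$, the loss is at most $\Lambda q^{-2s}/N$. The number $2q$ violates one of the two constraints, so $q^{-2s}\le\Lambda(\delta^{2s/m}+N^{-2s/d})$. This is (9). ∎

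### Proof of Proposition 4

Use example (12) with $z_t=(u_{t-1},u_t)$ and $z_0=0$. An evaluation reveals only $a(z)$.

Fix a smooth function $\chi$ with values in $[0,1]$, supported inside the open unit cube, with integral $\bar\chi>0$. Let $\chi_{q,j}$, $j\le q^d$, be its rescaled copies on the cubes of side $1/q$.

A sum $T$ of $m$ independent symmetric signs has $ET^2=m$ and $ET^4\le3m^2$. The Paley-Zygmund inequality gives $\Pr(|T|\ge\sqrt m/2)\ge3/16$. By symmetry, for every real $t$,

$$
\Pr\big(|T-t|\ge\sqrt m/2\big)\ge3/32. \tag{A11}
$$

**Case 1: $\delta\ge N^{-1-2s/d}$.** Put $q=\lceil\delta^{-1/(2s+d)}\rceil$, so that $q^d\le2^dN$. Let $\bar q$ be the least positive integer with $R=(q\bar q)^d\ge64N$. Then $R\le64\cdot2^dN$. With $R$ independent symmetric signs, define

$$
a(\bar u,u)=c_0q^{-s}\sum_{i,j}\varepsilon_{ij}\,\chi_{\bar q,i}(\bar u)\,\chi_{q,j}(u).
$$

Choose $c_0>0$, depending only on $\beta,s,d$, so that $c_0^2\le(1-\beta)/16$ and Assumption 6 holds with $M=1$.

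Because $a(z_1)=0$, (13) gives

$$
e'\Psi_0=\beta^2c_0\bar\chi^2q^{-s}R^{-1}\sum_{i,j}\varepsilon_{ij}.
$$

It also gives

$$
\ell_0\le\ell(0)\le\frac1{2(1-\beta)}\int\Big(\int a(\bar u,u)\,du\Big)^2d\bar u .
$$

Averaged over the signs, the right side is at most $c_0^2q^{-2s-d}/(2(1-\beta))\le\delta/32$. The random problem therefore lies outside $\mathcal P(\delta)$ with probability at most $1/32$.

Stop the algorithm, with output zero, if it requests more than $R/2$ evaluations. Each evaluation reveals at most one sign. Conditional on the algorithm's randomization and observations, at least $R/2$ signs remain independent and symmetric. By (A11), the stopped algorithm has squared error at least $q^{-2s}/(\Lambda R)$ with probability at least $3/32$.

By Markov's inequality, the probability that the problem is in $\mathcal P(\delta)$ and the algorithm is stopped is at most $2N/R\le1/32$. Hence, with probability at least $1/32$, the problem is in $\mathcal P(\delta)$ and the original algorithm makes an error of that size. Some member of $\mathcal P(\delta)$ thus has

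$$
E\Delta(\hat\Psi)\ge\delta^{2s/(2s+d)}/(\Lambda N).
$$

In this case the first term in (10) is the larger, so (10) follows.

**Case 2: $\delta<N^{-1-2s/d}$.** Let $q$ be the least integer with $R=q^d\ge64N$, and take $a(\bar u,u)=c_0q^{-s}\sum_j\varepsilon_j\chi_{q,j}(u)$. The optimal plan is constant, so $\ell_0=0$ for all signs. Moreover,

$$
e'\Psi_0=\beta c_0\bar\chi q^{-s}R^{-1}\sum_j\varepsilon_j.
$$

The same stopping argument gives a problem with $E\Delta(\hat\Psi)\ge N^{-1-2s/d}/\Lambda$. Here the second term in (10) is the larger. ∎

### Proof of Proposition 5

Set $T=\lceil\sqrt{\log2n}\,\rceil$ and $F=\lceil(2n)^{1/(dT)}\rceil$. Use example (12) with

$$
z_t=(2^{-t},u_t,\dots,u_{t-T+1})\in[0,1]^{1+dT},
$$

where $u_t=0$ for $t\le0$. Let $\omega_i$ be the weights of the design, and let $U_i\in[0,1]^{dT}$ collect the first $T$ innovations on path $i$.

The Fejér kernel is

$$
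\Phi(U)=\sum_{m}\phi_m\exp(2\pi\mathrm i\,m'U),\qquad \phi_m=\prod_{j=1}^{dT}(1-|m_j|/F),
$$

where the sum is over integer vectors with all $|m_j|<F$. It is nonnegative, and $\Phi(0)=\sum_m\phi_m=F^{dT}\ge2n$. Therefore

$$
\sum_m\phi_m\Big|\sum_i\omega_i\exp(2\pi\mathrm i\,m'U_i)\Big|^2=\sum_{i,j}\omega_i\omega_j\Phi(U_i-U_j)\ge\frac{F^{dT}}n .
$$

The term $m=0$ equals one, which is at most $F^{dT}/(2n)$. After taking expectations, some nonrandom $m\ne0$ has expected squared modulus at least $1/(2n)$. For either $f(U)=\cos(2\pi m'U)$ or $f(U)=\sin(2\pi m'U)$, it follows that

$$
E\Big(\sum_i\omega_if(U_i)\Big)^2\ge\frac1{4n}.
$$

Let $t_0\le T$ be the last date whose block in $m$ is nonzero. Then $f(u_1,\dots,u_T)$ is a function of $z_{t_0}$, and its conditional mean at date $t_0-1$ is zero.

Define $a(z)$ by multiplying this function of $z$ by $\tfrac12(2\pi F)^{-s}$ and by a cutoff in the first coordinate. The cutoff is continuous, takes values in $[0,1]$, equals one at $2^{-t_0}$, and vanishes at every other $2^{-t}$. Assumption 6 holds with $M=1$, and $E_ta(z_{t+1})=0$ at all dates. Thus $x^*=0$, $\Psi_0=0$ and $\ell_0=0$.

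The weighted sample objective is maximized at

$$
\hat\Psi=(1-\beta)\beta^{t_0}\,\tfrac12(2\pi F)^{-s}\sum_i\omega_if(U_i)\,e .
$$

By (13), $E\Delta(\hat\Psi)\ge\beta^{2T}F^{-2s}/(\Lambda n)$. Since $T\le1+\sqrt{\log2n}$ and $F\le2\exp(\sqrt{\log2n})$, this gives (11). ∎
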